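# Informative metrics for ranked bandits: recovering document taxonomies from conditional click probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranked bandits in metric spaces (Slivkins et al., 2013) rest on a one-sided assumption: a user who has skipped some documents clicks on the next one with probability *at most* its distance to the nearest skipped document. We ask for which metrics one user distribution can approximately *attain* this bound, for all documents and all sets of skips. For every finite metric space of doubling dimension $d$, the best approximation factor equals the optimal distortion of a probabilistic embedding into ultrametrics, up to a universal constant factor and an additive $O(d^2\log 2d)$. For users whose interests are independent topics, the additive term disappears. We also give a polynomial-time formula that determines the factor within $O(d)$ as soon as there are three slots.

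## 1 Introduction

A search result is worth little to a user who has just rejected a similar one. Diversification methods therefore reward a document for being far from those placed above it (Carbonell and Goldstein, 1998). Slivkins, Radlinski and Gollapudi (2013) turned this intuition into a probabilistic model. Documents form a metric space $(X,D)$, and click probabilities remain Lipschitz after conditioning on any set $S$ of skipped documents. Hence the conditional click probability of $x$ is at most $D(x,S)$, its distance to $S$. Their best-performing algorithm caps its indices using this *correlation rule*.

That work is set in a "perfect world" where the distance function is informative. Its formal assumption, however, does not make the metric informative. Users who like either everything or nothing satisfy it for every metric, yet they never click after a skip. In a world described by the metric, distant documents would keep a real chance of being clicked:

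$$\tfrac1\alpha\, D(x,S)\;\le\;\Pr[\,x \text{ is clicked}\mid S\text{ was skipped}\,]\;\le\; D(x,S).$$

For which metrics does such a world exist, and with what *slack* $\alpha$? To our knowledge, this question has not been considered.

**Our contributions.** We show that the slack is governed by $u(X)$, the least distortion with which $D$ can be approximated by a random taxonomy (a distribution over dominating ultrametrics).

First, a random taxonomy yields users with slack at most $u(X)+\frac12$. This is the easy direction.

Second, we prove a converse, which is our main result. From an *arbitrary* user distribution with slack $\alpha$ we obtain a random taxonomy with distortion $O(\alpha+d^2\log 2d)$. If users are generated by independent topics, the distortion is $O(\alpha)$ in any dimension. No hierarchy is assumed in either case. Along the way we characterize $u(X)$, up to a universal constant, as the best factor within which $D(x,S)$ can be approximated by the marginal gains of a coverage function.

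Third, we estimate the slack explicitly. For any number $k\ge3$ of slots, it is determined within $O(d)$ by the largest power of $D$ that is still roughly a metric.

Finally, we treat the Hamming cube, where the additive term makes the converse vacuous. A different argument shows that the slack there is again of order $u(X)$.

**Map of the paper.** Section 2 reviews related work, and Section 3 defines the problem. Section 4 presents the characterization, and Section 5 the explicit estimates. The longer proofs are collected in Sections 6–9.

## 2 Related work on click models and tree embeddings

**Ranked bandits.** Radlinski et al. (2008) allow arbitrary user distributions. Cascading bandits (Kveton et al., 2015; Vial et al., 2022) make documents independently relevant, so a skip says nothing about other documents. The closest work to ours is the expressiveness analysis of Slivkins et al. (2013), which builds user distributions from trees and bounds their conditional click probabilities from above. It gives neither lower bounds nor a converse.

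**Tree embeddings.** Probabilistic tree embeddings were developed by Bartal (1996), and Fakcharoenphol et al. (2003) proved that $u(X)=O(\log|X|)$. Bryant and Tupper used them to approximate Steiner tree costs by sums of cuts (see Jozefiak and Shepherd, 2023, Section 3.2); our easy direction has the same form. Distances from a point to a set also underlie the volume-respecting Euclidean embeddings of Feige (2000). These results give bounds that hold for all metrics. We compare two optimal distortions on each individual metric.

**Snowflakes.** Tyson and Wu (2005), partly with Laakso, characterize qualitatively the metrics that are bi-Lipschitz to a power $\theta<1$ of another metric. In bounded dimension such metrics have bounded $u(X)$ (Leeb, 2018; Gartland, 2024). The upper bound in Theorem 8 follows this known route. The lower bound is our addition.

## 3 Problem formalization: informative metrics

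**Click probabilities.** Let $(X,D)$ be a metric space with $N\ge2$ points. Since distances bound probabilities, we assume that the diameter is at most $\frac12$. Write $B(x,r)$ for the closed ball, and $D(x,S)=\min_{y\in S}D(x,y)$.

A user is a relevance vector $\pi:X\to\{0,1\}$ drawn from a distribution $\mathcal P$. Let $R=\pi^{-1}(1)$. For a *context* $S\subseteq X$, define

$$Z_S=\{R\cap S=\emptyset\},\qquad f(S)=\Pr[Z_S],\qquad \mu(x|Z_S)=\Pr[x\in R\mid Z_S].$$

We assume $f(X)>0$, so that all conditional probabilities exist. $\mathcal P$ is *conditionally L-continuous* if $|\mu(x|Z_S)-\mu(y|Z_S)|\le D(x,y)$ for all $x,y,S$. The next lemma rearranges two observations of Slivkins et al. (2013).

**Lemma 1.** *$\mathcal P$ is conditionally L-continuous if and only if*
$$\mu(x|Z_S)\le D(x,S)\quad\text{for all $x$ and all } S\neq\emptyset. \tag{1}$$
*In that case $\Pr[\pi(x)\ne\pi(y)\mid Z_S]\le 2D(x,y)$ for all $x,y,S$.*

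*Proof.* Continuity implies (1) because $\mu(\cdot|Z_S)$ vanishes on $S$. Conversely, (1) gives
$$\mu(x|Z_S)-\mu(y|Z_S)\le\Pr[x\in R,\,y\notin R\mid Z_S]\le\mu(x|Z_{S\cup\{y\}})\le D(x,y).$$
Exchanging $x$ and $y$ completes both claims. ∎

**Definition 2.** $D$ is *$\alpha$-informative for $\mathcal P$ with $k$ slots* if $\mathcal P$ is conditionally L-continuous and $\mu(x|Z_S)\ge D(x,S)/\alpha$ for all $x$ whenever $1\le|S|<k$. The *slack* $\alpha_k(X)$ is the infimum of such $\alpha$ over all $\mathcal P$. When $k$ is omitted, it is infinite.

**Taxonomies.** A *taxonomy* is an ultrametric $\rho\ge D$ on $X$. Let $u(X)$ be the least $u$ for which some random taxonomy satisfies $\mathbb E\rho(x,y)\le u\,D(x,y)$ for all $x,y$. We may cap $\rho$ at $\frac12$, so the minimum is attained by compactness.

Fix a power of two $r_{\min}$ below $\frac1{16}$ of the smallest distance. A *scale* is a power of two in $[r_{\min},1]$. Suppose that for each scale $r$ we have a random partition $\Pi_r$ into cells of diameter at most $r$. For $x\ne y$, let $\rho(x,y)$ be twice the largest scale at which $x$ and $y$ are separated. Then $\rho$ is a taxonomy, and
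$$\mathbb E\rho(x,y)\le 2\sum_r r\,\Pr[\Pi_r\text{ separates }x,y]. \tag{2}$$

**Doubling dimension.** Let $d\ge1$ be such that every ball is covered by $2^d$ balls of half its radius. A *$t$-net* is a maximal set with pairwise distances greater than $t$. We use two standard facts, valid in every finite metric space.

- **(F1)** A ball of radius $r\ge t$ contains at most $(4r/t)^d$ points of a $t$-net.
- **(F2)** For each $r>0$, some random partition into cells of diameter at most $r$ separates each pair $x,y$ with probability $O(d\,D(x,y)/r)$. One obtains it by running the procedure of Calinescu et al. (2001) on an $(r/4)$-net; see Gupta et al. (2003).

All implied constants are universal.

### 3.1 The segment: a running example

Take $2^j+1$ equally spaced points in $[0,\frac12]$. Showing them from left to right, (1) gives $f(X)/f(\{0\})\ge\frac12$. Now show the endpoints first and then bisect repeatedly. The distances $D(x,S)$ sum to $\frac14$ in each of $j$ rounds, so the same ratio is at most $e^{-j/(4\alpha)}$. Hence $\alpha\ge j/3$.

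This comparison of two orders is familiar from online Steiner trees (Imase and Waxman, 1991). It shows that even the line cannot be informative with constant slack.

### 3.2 Topics

A *topic* is a subset $A\subseteq X$. A *topic system* $w$ gives each topic a nonnegative weight, and $w[\cdots]$ denotes the total weight of the topics $A$ that satisfy a condition. Thus $w[x\in A,\,A\cap S=\emptyset]$ is the marginal gain of $x$ for the coverage function $S\mapsto w[A\cap S\ne\emptyset]$. We call $w$

- *$\beta$-Lipschitz* if $w[x\in A,\,y\notin A]\le\beta D(x,y)$ for all $x,y$;
- *local* if $w[x\in A,\ \operatorname{diam}A\le r]\ge r$ for all $x$ and all scales $r$.

In the *topic distribution* of $w$, a user adopts each topic $A$ independently with probability $1-e^{-w(A)}$, and $R$ is the union of the adopted topics. Then
$$\mu(x|Z_S)=1-\exp\big(-w[x\in A,\,A\cap S=\emptyset]\big). \tag{3}$$

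An arbitrary user distribution also gives a topic system, with each user's set $R$ as a topic. We control it only on contexts that are not too rarely skipped. Call $S$ *light* if $(|S|-1)\operatorname{diam}S\le\frac12$. Every pair is light.

**Lemma 3.** *If $D$ is $\alpha$-informative for $\mathcal P$ with $k$ slots, then some $4\alpha$-Lipschitz topic system satisfies*
$$w[x\in A,\,A\cap S=\emptyset]\ge D(x,S)\quad\text{for all $x$ and all light $S$ with }1\le|S|<k. \tag{4}$$

*Proof.* Let $x_0$ maximize $f(\{x\})$, with value $f_0$. Put $w(A)=4\alpha\Pr[R=A]/f_0$. The left side of (4) equals $4\alpha\,\mu(x|Z_S)f(S)/f_0$, and taking $S=\{y\}$ gives the Lipschitz bound.

By (1), $f(\{y\})\ge f(\{x_0,y\})\ge f_0/2$ for every $y$. Adding the other points of a light $S\ni y$ multiplies $f$ by at least $(1-\operatorname{diam}S)^{|S|-1}\ge\frac12$. So $f(S)\ge f_0/4$, and (4) follows. ∎

## 4 Expressiveness of the two-sided model

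### 4.1 From taxonomies to users

**Theorem 4.** *$D$ is $(u(X)+\frac12)$-informative for some topic distribution.*

*Proof.* The balls of a taxonomy $\rho$ form a tree under inclusion. Give each ball $A\ne X$, with parent $A^+$, the weight $w_\rho(A)=\operatorname{diam}_\rho A^+-\operatorname{diam}_\rho A$. The balls that contain $x$ and miss a nonempty set $S$ form a chain, and their weights telescope to $\rho(x,S)$.

Take an optimal random taxonomy, and let $u=u(X)$ and $w=\mathbb Ew_\rho/u$. Then
$$w[x\in A,\,A\cap S=\emptyset]=\mathbb E\rho(x,S)/u\in[\,D(x,S)/u,\ D(x,S)\,].$$
Now apply (3), the inequalities $\frac t{1+t}\le1-e^{-t}\le t$, and $D(x,S)\le\frac12$. ∎

*Remark.* We superpose the taxonomies, whereas Slivkins et al. (2013) sample one tree per user. In a mixture, conditioning on $Z_S$ reweights the trees, so a bound on expected stretch does not by itself survive the conditioning.

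If $D$ is an ultrametric, as in their simulations, then $w_\rho$ with $\rho=-\ln(1-D)$ makes every instance of (1) an equality.

### 4.2 From independent topics to taxonomies

The key step converts an unstructured family of overlapping sets into a hierarchy. It is proved in Section 6.

**Lemma 5.** *If some topic system is $\beta$-Lipschitz and local, then $u(X)\le96\beta$.*

**Theorem 6.** *The following hold in any dimension.*

*(a) If a topic system satisfies $D(x,S)\le w[x\in A,\,A\cap S=\emptyset]\le\beta D(x,S)$ for all $x$ and all $S\ne\emptyset$, then $u(X)\le192\beta$. Such a system exists with $\beta=u(X)$.*

*(b) If $D$ is $\alpha$-informative for a topic distribution, then $u(X)\le384\alpha$.*

*(c) If $D$ is $\alpha$-informative for any distribution, then $u(X)\le192\alpha/f(X)$.*

*Proof.* (a) Take $2w$ and add weight $1$ to the topic $X$. The result is $2\beta$-Lipschitz. To see that it is local, fix $x$ and $r$ and let $S=X\setminus B(x,r/2)$. If $S$ is empty, then $X$ itself has diameter at most $r$. Otherwise the topics that contain $x$ and miss $S$ have diameter at most $r$ and total weight at least $2D(x,S)\ge r$. Apply Lemma 5. For existence, take $\mathbb Ew_\rho$.

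(b) By (3), the marginal gains of the underlying system lie in $[D(x,S)/\alpha,\,2D(x,S)]$. Multiply the weights by $\alpha$ and apply (a).

(c) Apply (a) to $w(A)=\alpha\Pr[R=A]/f(X)$, with $\beta=\alpha/f(X)$. ∎

### 4.3 Arbitrary user distributions

In general $f(X)$ can be exponentially small. Different large contexts may then select essentially unrelated groups of users, each suited to that context alone. Our main theorem says that in bounded dimension this freedom gains little.

**Theorem 7.** *If $D$ is $\alpha$-informative for some user distribution with $k>(10^7\alpha)^d$ slots, then $u(X)=O(\alpha+d^2\log2d)$. In particular, for a universal $c>0$,*
$$c\,u(X)-d^2\log 2d\;\le\;\alpha(X)\;\le\;u(X)+\tfrac12 .$$

*Proof sketch.* Lemma 3 cannot confine a topic to a ball, since the complement of a ball need not be light. It does supply topics that miss a fine net of an annulus, which we call a *fence*. Such a topic can leak through the fence, so we cut it there.

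We make the cuts along an *optimal* random taxonomy, although we do not yet know its distortion. Because little leaks through a fine fence, the resulting error is only a small multiple of $u(X)$. Lemma 5 then gives $u(X)\le O(\alpha+d^2\log2d)+u(X)/2$. The full proof is in Section 7.

## 5 Explicit estimates and discussion

### 5.1 Three slots

Let $\sigma(X)$ be the least positive integer $s$ such that, with $p=1+1/s$, every sequence of points satisfies
$$D(x_0,x_n)^p\le100\sum_{i=1}^nD(x_{i-1},x_i)^p. \tag{5}$$
Hölder's inequality gives $\sigma(X)\le\lceil\log_{100}N\rceil$. So $\sigma(X)$ can be found by $O(\log N)$ all-pairs shortest-path computations.

**Theorem 8.** *For every $3\le k\le\infty$,*
$$\sigma(X)/304\;\le\;\alpha_k(X)\;\le\;u(X)+\tfrac12\;\le\;O(d\,\sigma(X)).$$

The proof is in Section 8. In bounded dimension, then, three slots are as demanding as any number, and the slack is bounded exactly for snowflakes.

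Two slots behave differently. On the segment, give the two sides of each gap a weight equal to the length of the gap. By (3), $\alpha_2\le\frac32$, whereas Theorem 8 gives $\alpha_3=\Theta(\log N)$.

### 5.2 The role of dimension

Theorem 7 detects dependence on the dimension that $\sigma$ misses.

**Corollary 9.** *Let $X$ be the Euclidean grid $\{1,\dots,m\}^n$, scaled to diameter $\frac12$. For $m\ge m_0(n)$, we have $\alpha(X)=\Theta(\sqrt n\log m)$.*

*Proof.* Since $d=O(n)$, it suffices to check the standard estimate $u(X)=\Theta(\sqrt n\log m)$. Measure distances in grid units. Subsets of $\mathbb R^n$ have random partitions of diameter $r$ with separation probability $O(\sqrt n\,\|x-y\|/r)$ (Charikar et al., 1998). With (2), this gives the upper bound.

For the lower bound, partition $X$ into $\rho$-balls of radius $r\ge\sqrt n$. By volume, each cell $A$ has at most $(Cr/\sqrt n)^n$ points. By the Loomis–Whitney inequality, it meets at least $n|A|^{1-1/n}$ axis-parallel lines. A line that meets $j$ cells contains at least $j-1$ cut edges. So $\rho>r$ on at least a fraction $\sqrt n/(Cr)-1/m$ of the grid edges. Integrate over $\sqrt n\le r\le m\sqrt n$. ∎

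When $d$ is comparable to $\log N$, Theorem 7 gives no lower bound. Its conclusion nevertheless holds without the additive term in the basic example of this kind.

**Theorem 10.** *Let $X=\{0,1\}^m$, with Hamming distance divided by $2m$. Then $\alpha(X)$ and $u(X)$ are both $\Theta(m)$.*

The proof is in Section 9. All nonzero distances in the cube are within a factor $m$ of each other, so $\sigma(X)=O(\log m)$. Hence the factor $d$ in Theorem 8 cannot be improved by more than a logarithm.

## 6 Proof of Lemma 5 (rounding topics to a taxonomy)

At each scale $r$, every document will choose a topic of diameter at most $r$. A small topic is eligible at many scales, and using it at all of them would lose a logarithm. We therefore put each document's topics in a reservoir and release them gradually.

**Notation.** Let $r_1<\dots<r_J=1$ be the scales. The *level* of a topic $A$ is the least $j$ with $\operatorname{diam}A\le r_j$. For a vector $a$ indexed by topics, let $|a|$ be its $\ell_1$ norm and $a^{(j)}$ its part on level $j$, with $a^{(J+1)}=0$.

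Let $\mathcal K$ be the convex set of vectors $a\ge0$ such that $W_j:=\sum_{i\le j}|a^{(i)}|\ge r_j$ for all $j\le J$. For $a\in\mathcal K$, define the reservoir $v_j$ and the output $o_j$ by
$$v_1=a^{(1)},\qquad\lambda_j=\tfrac15\sqrt{r_j/|v_j|},\qquad o_j=\lambda_jv_j,\qquad v_{j+1}=v_j-o_j+a^{(j+1)}.$$

**Claim 11.** *For all $j\le J$, we have $v_j\ge0$ and $W_j/2\le|v_j|\le W_j$. Consequently $\lambda_j<1$ and $|o_j|\ge r_j/8$.*

*Proof.* Suppose the claim holds for all $i<j$. Then $v_j\ge0$, and
$$0\le W_j-|v_j|=\sum_{i<j}|o_i|=\frac15\sum_{i<j}\sqrt{r_i|v_i|}\le\frac{\sqrt{r_jW_j}}{5(\sqrt2-1)}\le\frac{W_j}2.$$
So $|v_j|\ge r_j/2$. This gives $\lambda_j\le\sqrt2/5$ and $|o_j|\ge r_j/(5\sqrt2)$. ∎

**Claim 12.** *For $a,b\in\mathcal K$, we have $\sum_j|o_j(a)-o_j(b)|\le3|a-b|$.*

*Proof.* Move along the segment from $a$ to $b$, and denote derivatives by dots. All quantities are smooth, because $|v_j|$ is the sum of the coordinates of $v_j$ and is positive. The definition of $\lambda_j$ gives $|\dot\lambda_j|\,|v_j|\le\frac12\lambda_j|\dot v_j|$. Therefore
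$$|\dot o_j|\le\tfrac32\lambda_j|\dot v_j|,\qquad|\dot v_{j+1}|\le(1-\tfrac12\lambda_j)|\dot v_j|+|\dot a^{(j+1)}|.$$
Summing the second inequality over $j\le J$ gives $\frac12\sum_j\lambda_j|\dot v_j|\le|\dot a|$. Hence $\sum_j|\dot o_j|\le3|\dot a|$, and we integrate. ∎

The contraction in this proof is in the spirit of Crandall and Tartar (1980): a perturbation is damped at each step in proportion to its effect on that step's output.

**Choosing the partitions.** For a document $x$, let $a_x(A)=w(A)\mathbf 1\{x\in A\}$. Locality says that $a_x\in\mathcal K$, and the Lipschitz property gives $|a_x-a_y|\le2\beta D(x,y)$. Write $o_j^x=o_j(a_x)$. This vector is supported on topics that contain $x$ and have diameter at most $r_j$.

For each $j$, apply the correlated sampling of Kleinberg and Tardos (2002). Draw independent uniform pairs $(A,t)\in 2^X\times[0,M]$, where $M$ exceeds all coordinates. Label $x$ by the topic in the first pair with $t<o_j^x(A)$. Documents with the same label form a cell of diameter at most $r_j$.

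The first pair accepted by $x$ or $y$ is accepted by only one of them with probability
$$\frac{|o_j^x-o_j^y|}{|\max(o_j^x,o_j^y)|}\le\frac{8\,|o_j^x-o_j^y|}{r_j}.$$
Otherwise they receive the same label. By (2) and Claim 12,
$$\mathbb E\rho(x,y)\le16\sum_j|o_j^x-o_j^y|\le48|a_x-a_y|\le96\beta D(x,y).\qquad∎$$

## 7 Proof of Theorem 7 (arbitrary user distributions)

**Notation.** Let $w$ be the system from Lemma 3, and put
$$\beta=4\alpha,\qquad L=25000\beta,\qquad K=(100L)^d=(10^7\alpha)^d<k.$$
Call a scale $r$ *fine* if $r\le1/(100K)$, and *coarse* otherwise. There are $O(d\log2\alpha)$ coarse scales. Let $\rho$ be a random taxonomy with distortion $u=u(X)$.

### 7.1 Cutting topics at fences

For each fine scale $r$, fix an $(r/L)$-net $N_r$. Let $n_r(y)$ be a net point within $r/L$ of $y$. For $z\in X$, define a *region* and a *fence*:
$$Q(z,r)=\{x:\rho(x,y)\le r\text{ for some }y\in B(z,2r)\},$$
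$$F(z,r)=\{b\in N_r:\ r<D(z,b)\le23r\}.$$
We have $B(z,2r)\subseteq Q(z,r)\subseteq B(z,3r)$. Since $\rho$ is an ultrametric, $Q(z,r)$ separates only pairs with $\rho>r$. By (F1), a fence has at most $K$ points. Its diameter is at most $46r$, so it is light.

A *witness* for $(z,r)$ is a point $b\in N_r$ with $7r<D(z,b)\le17r$. Say that $(z,r)$ *encloses* a topic $A$ if it has a witness and $A\cap F(z,r)=\emptyset$. This does not require $A\subseteq Q(z,r)$.

Split each topic $A$ into *pieces*: two of its points lie in the same piece unless they are separated by $Q(z,r)$ for some $(z,r)$ that encloses $A$. Give each piece the weight $w(A)$, add over $A$, and average over $\rho$. Call the resulting system $w_1$.

**Claim 13.** *$w_1$ is $(81\beta+4\beta u/L)$-Lipschitz.*

*Proof.* Fix $x\ne y$, and let $\delta=D(x,y)$. Topics that contain $x$ but not $y$ contribute at most $\beta\delta$. It remains to bound the weight of topics $A\supseteq\{x,y\}$ for which some enclosing $(z,r)$ separates $x$ from $y$. Fix $\rho$, and treat each scale separately.

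*Scales $r\ge\delta$.* Separation requires $r<\rho(x,y)$. Let $v\in\{x,y\}$ be the point outside $Q(z,r)$. Then $2r<D(z,v)\le4r$, so $n_r(v)\in F(z,r)$. Thus $A$ contains $v$ and misses $n_r(v)$. This condition does not involve $z$, and it has weight at most $\beta r/L$ for each $v$. Summing over both choices of $v$ and all $r<\rho(x,y)$ gives at most $4\beta\rho(x,y)/L$. The expectation is at most $4\beta u\delta/L$.

*Scales $r<\delta$.* Some $v\in\{x,y\}$ lies inside $Q(z,r)$. For each $v$ and $r$ where this is possible, fix one $z^*$ such that $v\in Q(z^*,r)$ and $(z^*,r)$ has a witness $b$. Every $z$ with $v\in Q(z,r)$ is within $6r$ of $z^*$, so $b\in F(z,r)$. Thus $A$ contains $v$ and misses $b$. Since $D(v,b)\le20r$, this has weight at most $20\beta r$. Summing over $v$ and $r<\delta$ gives at most $80\beta\delta$. ∎

### 7.2 Completing the topic system

For each coarse scale $r$, take the partition from (F2) and give each cell weight $r$. Average over the partitions and add over the coarse scales. The resulting system $w_2$ is $O(d^2\log2\alpha)$-Lipschitz. Let $w'$ be $32(w_1+w_2)$, with an extra weight $1$ on the topic $X$.

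**Claim 14.** *$w'$ is local.*

*Proof.* Fix $x$ and a scale $r'$. If $X=B(x,r'/2)$, the topic $X$ suffices. Otherwise let $y$ be a nearest point to $x$ outside $B(x,r'/2)$, and let $t=D(x,y)$. Choose the scale $r$ with $8r\le t<16r$. Then $r>r'/32$. Also $B(x,3r)\subseteq B(x,r'/2)$, since $3r<t$. So it suffices to find weight $r$ in $w_1+w_2$ on topics that contain $x$ and lie in $B(x,3r)$.

If $r$ is coarse, the cells of scale $r$ provide this weight.

If $r$ is fine, then $n_r(y)$ is a witness for $(x,r)$, and in particular $F(x,r)\ne\emptyset$. By (4), the topics that contain $x$ and miss $F(x,r)$ have $w$-weight at least $D(x,F(x,r))>r$. The pair $(x,r)$ encloses each of them. So their pieces through $x$ lie in $Q(x,r)\subseteq B(x,3r)$. ∎

Applying Lemma 5 to $w'$,
$$u\le96\cdot32\,\big(81\beta+4\beta u/L+O(d^2\log2\alpha)\big)\le u/2+O(\alpha+d^2\log2\alpha).$$
Since $u$ is finite, we can subtract $u/2$. Finally, $\ln2\alpha\le\alpha/d^2+\ln(2d^2)$, so $u=O(\alpha+d^2\log2d)$. The upper bound on $\alpha(X)$ is Theorem 4. ∎

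## 8 Proof of Theorem 8 (three slots)

For $p=1+1/s$, let $D_p$ be the shortest-path metric with edge lengths $D(x,y)^p$.

### 8.1 The upper bound

For $s=\sigma(X)$ we have $D^p/100\le D_p\le D^p$. Since $200^{1/p}\le2^8$, the metric $D_p$ has doubling dimension at most $8d$. Apply (F2) to $D_p$ with diameter $r^p/100$. The cells have $D$-diameter at most $r$, and a pair at $D$-distance $\delta$ is separated with probability $O(d(\delta/r)^p)$. By (2), for this pair,
$$\mathbb E\rho\le2\sum_{r<\delta}r+O(d\delta)\sum_{r\ge\delta}(\delta/r)^{1/s}=O(ds\delta).$$

### 8.2 The lower bound

Let $D$ be $\alpha$-informative with three slots, and take $w$ and $\beta=4\alpha$ from Lemma 3. Suppose that (5) fails for some $s\ge4$. We show that $s\le300\alpha+3$. Since $\alpha\ge1$, this implies $\sigma(X)\le304\alpha$.

**Finding a short path.** Let $\kappa<\frac1{100}$ be the minimum of $D_p(x,y)/D(x,y)^p$ over $x\ne y$. Let $x_0,\dots,x_n$ be a $D_p$-shortest path for a minimizing pair. Rescale $D$ and $w$ by a common factor so that $D(x_0,x_n)=1$. This preserves the Lipschitz bound, and preserves (4) for pairs.

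Put $t_i=\kappa^{-1}\sum_{l\le i}D(x_{l-1},x_l)^p$, so that $t_0=0$ and $t_n=1$. By the minimality of $\kappa$,
$$D(x_i,x_j)\le|t_i-t_j|^{1/p}.$$
Let $\eta=2^{-s}$, and note that $\tau^{1/p}\le2\tau$ for $\tau\ge\eta$. Call step $i$ *long* if $\tau_i=t_i-t_{i-1}\ge\eta$. A long step has length $(\kappa\tau_i)^{1/p}\le\tau_i/5$. So the long steps have total length at most $\frac15$.

In each interval $[j\eta,(j+1)\eta)$ of parameter values, keep only the first and last point of the path. At most $2/\eta$ steps remain. Each is an original long step or has length at most $2\eta$. The new path therefore has length at most $5$.

Next keep only $x_0$ and the points that are farther from $x_0$ than all earlier points of the new path. Call them $y_0,\dots,y_m$. This sequence also has length at most $5$. Its *heights* $h_l=D(x_0,y_l)$ increase from $0$ to $1$, and $D(y_l,y_{l'})\ge|h_l-h_{l'}|$.

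The increment $h_l-h_{l-1}$ is at most the length of the step of the thinned path that enters $y_l$. So the increments exceeding $2\eta$ sum to at most $\frac15$. Give index $l\ge1$ the mass $\nu(l)=h_l-h_{l-1}$ if this is at most $2\eta$, and give all other indices mass $0$. The total mass is at least $\frac45$. An interval $I$ of indices whose heights span $e(I)$ has $\nu(I)\le e(I)+2\eta$.

**Counting runs.** A *run* is a pair $(A,I)$, where $I$ is a maximal interval of indices $l$ with $y_l\in A$, and $m\notin I$. Give it weight $w(A)$. Counting runs by their last index shows that their total weight is at most
$$\sum_{l<m}w[y_l\in A,\ y_{l+1}\notin A]\le5\beta.$$

Let $r$ be one of the $s-3$ values $2\eta,4\eta,\dots,\frac18$. The indices with $h_l\in[r,1-r]$ have mass at least $\frac45-3r\ge\frac25$. For such an $l$, let $a$ be the last index with $h_a\le h_l-r$, and $b$ the first with $h_b\ge h_l+r$. By (4), the topics that contain $y_l$ and miss $\{y_a,y_b\}$ have weight at least $r$. Each has a run through $l$ with $e(I)<2r$. Hence
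$$\frac1r\sum_{(A,I):\ e(I)<2r}w(A)\,\nu(I)\ge\frac25.$$

Sum this over $r$. If $r^*$ is the smallest value at which a given run is counted, then $\nu(I)\le3r^*$ and $\sum_{r\ge r^*}1/r\le2/r^*$. So each run contributes at most six times its weight. Therefore $\frac25(s-3)\le30\beta$, that is, $s\le300\alpha+3$. ∎

## 9 Proof of Theorem 10 (the Hamming cube)

We have $u(X)=O(m)$ by Fakcharoenphol et al. (2003). By Theorem 4, it remains to show that $\alpha=\Omega(m)$ whenever $D$ is $\alpha$-informative.

The idea that conditioning removes global correlation comes from Montanari (2008) and Raghavendra and Tan (2012). Their arguments condition on observed values. We may condition only on skips, which calls for a different potential.

**Notation.** Averages and inner products are uniform over the cube. Let $\mu_S=\mu(\cdot|Z_S)$, which takes values in $[0,\frac12]$ for $S\ne\emptyset$. Let $\Gamma_S(x,y)=\operatorname{Cov}(\pi(x),\pi(y)\mid Z_S)$. The operator $(\Gamma_Sg)(x)=\mathbb E_y\Gamma_S(x,y)g(y)$ is positive semidefinite.

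Put $q=\lceil16\alpha\rceil$. Let $P$ be the projection onto the Fourier characters $\chi_T$ with $|T|\le q$, and let $n$ be their number. Call $S$ *small* if $1\le|S|\le\frac12e^{m/8}$.

**Claim 15.** *If $S$ is small, then $\sum_{|T|\le q}\langle\chi_T,\Gamma_S\chi_T\rangle\ge1/(64\alpha)$.*

*Proof.* By Hoeffding's inequality, at least half of the points have $D(x,S)\ge\frac18$. At those points $\Gamma_S(x,x)\ge\mu_S(x)/2\ge1/(16\alpha)$. So the sum over all $T$, which equals $\mathbb E_x\Gamma_S(x,x)$, is at least $1/(32\alpha)$.

We have $\langle\chi_T,\Gamma_S\chi_T\rangle=\operatorname{Var}(\hat\pi(T)\mid Z_S)$. The Fourier formula for total influence and Lemma 1 give
$$\sum_T|T|\ \mathbb E[\hat\pi(T)^2\mid Z_S]=\frac14\sum_{i=1}^m\mathbb E_x\Pr[\pi(x)\ne\pi(x\oplus e_i)\mid Z_S]\le\frac14.$$
So the terms with $|T|>q$ contribute at most $1/(4q)\le1/(64\alpha)$. ∎

For $S\ne\emptyset$, define the potential
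$$\Phi(S)=\frac{\|P\mu_S\|^2}{4n}-\langle\mu_S,1\rangle\in[-\tfrac12,0].$$

**Claim 16.** *If $S$ is small, then some $y$ satisfies $\Phi(S\cup\{y\})\ge\Phi(S)+1/(30000\,n^2\alpha^2)$.*

*Proof.* By Bayes' rule,
$$\Delta_y:=\mu_{S\cup\{y\}}-\mu_S=-\frac{\Gamma_S(\cdot,y)}{1-\mu_S(y)}.$$
Let $g=1-P\mu_S/(2n)$. Each Fourier coefficient of $\mu_S$ is at most $\frac12$ in absolute value, so $\frac34\le g\le\frac54$. Expanding the square,
$$\Phi(S\cup\{y\})-\Phi(S)=-\langle g,\Delta_y\rangle+\|P\Delta_y\|^2/(4n).$$
Multiply by $g(y)(1-\mu_S(y))\in(0,\frac54]$ and average over $y$. The first term becomes $\langle g,\Gamma_Sg\rangle\ge0$. The second is at least
$$\frac3{16n}\,\mathbb E_y\|P\Gamma_S(\cdot,y)\|^2=\frac3{16n}\sum_{|T|\le q}\|\Gamma_S\chi_T\|^2\ge\frac3{16n^2}\cdot\frac1{(64\alpha)^2},$$
by Cauchy–Schwarz and Claim 15. So some $y$ increases $\Phi$ by at least $\frac45$ of this amount. ∎

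Starting from a singleton, we can apply Claim 16 at least $\lfloor\frac12e^{m/8}\rfloor$ times. The potential rises by at most $\frac12$ in total, so
$$\lfloor\tfrac12e^{m/8}\rfloor\le15000\,n^2\alpha^2.$$
If $q\le m/200$, then $\alpha\le m$ and $n^2\le(200e)^{m/100}\le e^{m/15}$. This is impossible for large $m$. Hence $\alpha=\Omega(m)$. ∎

## 10 Further directions

We have shown that, in bounded dimension, a metric can describe conditional click probabilities from both sides only to the extent that it is a random taxonomy. We do not know whether the additive term in Theorem 7 is necessary. By Theorem 6, a counterexample to $\alpha(X)=\Theta(u(X))$ would need users who are not generated by independent topics, and almost all of whom find some document relevant.

It would also be useful to know how $\alpha_k$ grows between three slots and $(10^7\alpha)^d$ slots. Finally, our results concern the model and not regret. Whether a learning algorithm can profit from the lower bound on click probabilities remains open.
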